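# Parsimonious Normal Mixture Estimation Is NP-Hard in Three Dimensions

Claude

*Autonomous unpublished manuscript*

A normal mixture is attractive as a density estimate because it can have far fewer terms than a kernel estimate. This article shows that, in three or more dimensions, no efficient procedure can always keep the number of terms close to the minimum. Fix $d\ge3$, $\nu>0$, and $0<\beta<1$. Unless NP = RP, no algorithm running in time polynomial in $k$ can take observations from an arbitrary $k$-term normal mixture on $R^d$, with separate full covariance matrices, and return a normal mixture having at most $k\exp\{(\log k)^\beta\}$ terms and $L_1$ error at most $k^{-\nu}$. The model is correctly specified, $k$ is known, and the individual terms need not be recovered. On the line, by contrast, a polylogarithmic excess of terms is known to be attainable in polynomial time. The bivariate case is left open.

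KEY WORDS: Adaptive mixtures; Computational complexity; Finite mixture models; Model complexity; Probability density estimation.

## 1. INTRODUCTION AND SUMMARY

Priebe (1994) proposed adaptive mixtures as a compromise between kernel estimators, which store a term for every observation, and finite mixtures, whose size must be fixed in advance. His procedure lets the data decide how many normal terms to use, where to put them, and how much each should smooth. His theory concerns consistency, and his evidence for parsimony is experimental. The question behind that work is whether a computationally feasible procedure can be guaranteed to use about as few terms as the true density requires.

For univariate data the answer is yes. Li, Liu, and Moitra (2021) gave a polynomial-time procedure that fits a $k$-term normal mixture using $k$ terms multiplied by a polylogarithmic factor. This article shows that the answer is no for trivariate data, under the standard assumption NP $\ne$ RP. The excess number of terms cannot be held to any power of $\log k$, or even to $\exp\{(\log k)^{.99}\}$.

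The proof encodes a monotone Boolean formula as a density on $R^3$. Up to a known multiplier and logarithmic factors, the number of normal terms needed to approximate this density is the least number of true variables that satisfies the formula. The main work is the lower bound, which must hold for terms of every location, shape, and weight.

Section 2 states the results and discusses earlier work. Section 3 constructs the density and proves the upper bound on its complexity. Section 4 proves the lower bound. Section 5 draws the consequences for estimation, and Section 6 concludes.

## 2. THE ESTIMATION PROBLEM

### 2.1 Kernel Estimation and Finite Mixture Models

Let $S_k$ be the set of densities

$$\alpha(x)=\sum_{i=1}^k\pi_i\,\phi(x;\mu_i,\Sigma_i),\qquad \pi_i\ge0,\quad \sum_i\pi_i=1,$$

on $R^d$ for which $|\mu_i|\le k^{c}$ and all eigenvalues of $\Sigma_i$ lie in $[k^{-c},k^{c}]$. Here $c$ is a sufficiently large absolute constant. These sets are multivariate analogs of the sieve of Priebe (1994), without a lower bound on the weights.

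An estimator is a randomized algorithm that is given $k$ and independent observations $\zeta_1,\zeta_2,\ldots$ from $\alpha_0\in S_k$. It may read as many observations and digits as its running time allows. It returns the rational parameters of a normal mixture $\hat\alpha$ with nonnegative weights. No bounds are imposed on these parameters.

For fixed $d$, either speed or parsimony can be had alone. A kernel estimator attains error $k^{-\nu}$ in polynomial time with polynomially many terms. Given unlimited computation, $k$ terms and $k^{1+2\nu}(\log k)^{O(1)}$ observations suffice (Ashtiani et al. 2020).

### 2.2 Parsimonious Estimation

**Theorem 1.** Fix $d\ge3$, $\nu>0$, and $0<\beta<1$. Suppose that an estimator runs in time polynomial in $k$ and, for every $k$ and every $\alpha_0\in S_k$, returns with probability at least $2/3$ a normal mixture $\hat\alpha$ that has at most $k\exp\{(\log k)^\beta\}$ terms and satisfies $\|\hat\alpha-\alpha_0\|_1\le k^{-\nu}$. Then NP = RP.

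The difficulty remains when the density is given explicitly and only the number of terms is sought. This is the situation in the reduction of kernel estimates (Fukunaga and Hayes 1989). Let $m_\varepsilon(\alpha)$ be the least number of terms, with arbitrary covariances, in a normal mixture within $L_1$ distance $\varepsilon$ of $\alpha$.

**Theorem 2.** Fix $0<\beta<1$. Let an integer $k$, a rational $\varepsilon\ge1/n$, and an $n$-term normal mixture $\alpha$ on $R^3$ with rational parameters and a common spherical covariance be given. It is NP-hard to distinguish $m_\varepsilon(\alpha)\le k$ from $m_\varepsilon(\alpha)>k\exp\{(\log n)^\beta\}$.

### 2.3 Relationship to Other Work

The closest positive result is that of Li et al. (2021), which by Theorem 1 has no trivariate counterpart unless NP = RP. Earlier procedures either return piecewise polynomials (Chan, Diakonikolas, Servedio, and Sun 2014) or take time exponential in $k$ (Li and Schmidt 2017; Moitra and Valiant 2010). The greedy bounds of Li and Barron (2000) pay a factor of order $\varepsilon^{-2}$ in the number of terms for $L_1$ accuracy $\varepsilon$. Theorem 1 shows that no polynomial-time procedure can replace such a factor by a power of $\log(k/\varepsilon)$. James, Priebe, and Marchette (2001) estimated the number of terms consistently, without a bound on computation.

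Known lower bounds for estimating normal mixture densities require the dimension to grow. They concern statistical query algorithms (Diakonikolas, Kane, and Stewart 2017) or rest on lattice assumptions (Bruna, Regev, Song, and Tang 2021). Tosh and Dasgupta (2018) proved NP-hardness of maximizing the likelihood on worst-case data sets. I know of no earlier result that excludes nearly minimal estimates of a correctly specified normal mixture in a fixed dimension.

Several ideas below have precedents. Turning an estimator into a decision procedure follows Pitt and Valiant (1988). Sparse solutions of general linear systems are hard to approximate (Amaldi and Kann 1998), but there the reduction may choose the dictionary, whereas here it consists of all normal densities. Crossing families of notches were used by Chazelle (1984) to force many convex pieces. Lemma 2 is a quantitative form of the essential uniqueness of ridge decompositions (Diaconis and Shahshahani 1984).

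## 3. A CONSTRUCTION

### 3.1 Monotone Formulas

Consider a formula

$$\Phi=\bigwedge_j\ \bigvee_{\tau\in C_j}\ \bigwedge_{o\in\tau}X_{i(o)}$$

with leaves $o=1,\ldots,N$. Each leaf lies in one conjunction $\tau=\tau(o)$, and each conjunction lies in one clause $C_j$. None of these is empty. Variables, conjunctions, and clauses are numbered by positive integers not exceeding $N$, and unused variables are added so that there are exactly $N$. Let $\mathrm{opt}\ge1$ be the least number of true variables in a satisfying assignment.

Dinur and Safra (2004) proved the following. For every $\beta'<1$, given such a formula and an integer $r_0\le N$, it is NP-hard to distinguish

$$\mathrm{opt}\le r_0\qquad\text{from}\qquad \mathrm{opt}>r_0\exp\{(\log N)^{\beta'}\}. \tag{1}$$

Let $c_0$ be a large absolute integer, to be fixed in Section 4.5, and assume throughout that $N$ is large. Put

$$K=N^{c_0},\quad L=K^8,\quad R=K^{21},\quad W=K^{22},\quad G=W^{14},\quad U=NRW^2,$$

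$$\delta=\frac1{10N},\qquad B=10N^2,\qquad t_\tau=\frac{\tau}{10N},\qquad z_o=\frac{o}{N+1}.$$

### 3.2 The Planar Patterns

Write $x=(s,z)$ for a point of the plane. Let $Q=[-W,W]^2$ and $Q'=[1-W,W-1]^2$.

The *lanes* of leaf $o$ are the parallel strips on which $z-t_{\tau(o)}s-z_o$ is within $\delta$ of an integer. Let $\lambda_o$ be the indicator of their union, and let $e_\tau$ be the unit vector along $(1,t_\tau)$. Lanes of different leaves in one conjunction are disjoint, and they remain so after horizontal shifts of size at most $\delta$.

The *walls* are the vertical strips on which $s$ is within $\delta$ of a multiple of $B$. Because $Bt_\tau$ is an integer, the lanes of $o$ cross the center of every wall at heights $z_o$ modulo 1. Inside the walls, therefore, the lanes of all leaves are disjoint. Let $\omega_i$ equal 1 off the walls and on the lanes of the leaves with $i(o)=i$, and let it equal 0 elsewhere.

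Let $A(u)$ equal 0 if $u\in[1/4,3/8]$ modulo 1, and 1 otherwise. Define

$$M(x)=A(s+z)+A(s-z)+A(2s),\qquad h_i=N\,\omega_i\,M\,1_Q .$$

The third argument of $A$ is the sum of the first two, so the three summands have no common zero. Hence $1\le M\le3$.

### 3.3 The Density

Write $(x,y)$ for a point of $R^3$, and let $v_i=(i,0)$. For each variable $i$ and each integer $r$ with $|r|\le NR$, the *beam* $(i,r)$ is the set

$$\{(x,y):\ x-(rG,0)-yv_i\in Q,\ \ 0\le y\le(R+1)G\}.$$

It carries the function $h_i(x-(rG,0)-yv_i)$. There are at most $W$ beams.

The *sites* are the $NR^2$ points $x=(aG,0)$, $y=bG$, for integers $1\le a\le NR$ and $1\le b\le R$. Each site lies on one beam of each variable, and each beam passes through at most $R$ sites. In coordinates centered at a site, its beam of variable $i$ carries $h_i(x-yv_i)$.

In these coordinates, let $I_j$ be the interval $[j-1,j]$ scaled by $\delta/(10N^2)$, so that $|yv_i|\le\delta/10$ for $y\in I_j$. For $y\in I_j$ the site carries the function

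$$\sum_{\tau\in C_j}q_\tau(x,y)-1_{Q'}(x),\qquad q_\tau(x,y)=1_{Q'}(x)\Big[1-\sum_{o\in\tau}\lambda_o(x-yv_{i(o)})\Big]. \tag{2}$$

Let $F$ be the sum of the functions carried by all beams and all sites. It vanishes off the beams and is computable in polynomial time. Also, $|F|\le4N^2$ and $1\le\|F\|_1\le W^{18}$.

**Theorem 3.** For a suitable $c_0$ and all large $N$, the following statements hold with an absolute constant $C$.

(a) $F$ is almost everywhere a nonnegative combination of at most $CU\,\mathrm{opt}$ indicators of tetrahedra. In particular, $F/\|F\|_1$ is a density.

(b) If $g$ is a nonnegative combination of $m$ normal densities and $\|F-g\|_1\le1$, then $m\ge U\,\mathrm{opt}/\{C(\log N)^4\}$.

The idea is as follows. The negative constant in (2) can be cancelled against one $q_\tau$, leaving a deficit on the lanes of $\tau$. Sites are too numerous for this deficit to be repaired in small pieces, so whole lanes must be cut from the beams. The walls allow a lane to come only from its own variable. A beam can supply lanes only after its three stripe patterns have been broken into about $W^2$ pieces. That price, once paid, serves every leaf of the variable at every site of the beam.

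### 3.4 Representations With Few Terms

*Proof of Theorem 3(a).* Call a convex polygon or polyhedron with $O(1)$ faces a cell. The walls divide $Q$ into $O(W/B)$ rectangles. In each rectangle, each summand of $M$, each $\lambda_o$, and each $1-\lambda_o$ is a sum of $O(W)$ indicators of cells. The boundaries of all lanes and stripes cut each wall into $O(NW)$ cells. Therefore $h_i$, $1_Q\omega_i$, and $1_Q(\omega_i-\lambda_o)$ for $i(o)=i$ are nonnegative combinations of $O(NW^2/B)=O(W^2/N)$ indicators of cells.

Take an optimal assignment. For a false variable use this representation of $h_i$. For a true variable with $N_i$ leaves, use

$$h_i=1_Q\Big[N\omega_i(M-1)+(N-N_i)\omega_i+\sum_{i(o)=i}(\omega_i-\lambda_o)+\sum_{i(o)=i}\lambda_o\Big],$$

keeping each lane in the last sum as a single cell. All summands are nonnegative, and $O(W^2)$ cells suffice. Extend every cell to a prism along its beam. Each variable has $O(NR)$ beams, so there are $O(U\,\mathrm{opt})$ prisms.

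In each clause choose a true conjunction $\tau_j$. Then

$$q_{\tau_j}-1_{Q'}=-1_{Q'}\sum_{o\in\tau_j}\lambda_o(x-yv_{i(o)}).$$

Adding this function removes the box $Q'\times I_j$ from the lane prisms of the leaves in $\tau_j$. Each of the $O(N^2RW)$ lane prisms loses at most $R$ boxes, which have disjoint ranges of $y$, and so splits into $O(R)$ cells. The remaining $q_\tau$ require $O(NW)$ cells per site. The additional count is $O(N^2R^2W)=O(U)$. Finally, each cell splits into $O(1)$ tetrahedra. ∎

**Lemma 1.** For small $\theta>0$, the uniform density on any tetrahedron of diameter $D$ is within $O(\theta)$ in $L_1$ of a normal mixture with $O(\log^{12}(1/\theta))$ terms. The means are within $O(D)$ of the tetrahedron, and the covariance eigenvalues are $O(D^2)$.

*Proof.* Put $a=\log(1/\theta)$ and

$$u_0(t)=c_a\int_{1/2}^{2/\theta}e^{-a^2(rt-1)^2}\frac{dr}{r},\qquad c_a^{-1}=\int_{1/2}^2e^{-a^2(v-1)^2}\frac{dv}{v}.$$

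The measure $c_a\,dr/r$ has total mass $O(a^2)$. Substituting $v=rt$ shows that $u_0\le1+\theta$ for $t>0$ and that $u_0\ge1$ on $[\theta,1]$.

Divide the range of $r$ into $O(a^2)$ intervals, each contained in some $[r_1,r_1(1+1/a)]$. Fix $t>0$ and put $v=r_1t$. On the complex disk $|r-r_1|\le2r_1/a$, the exponent $-a^2(rt-1)^2$ has real part at most

$$4v^2-(a|v-1|-2v)_+^2\le16\qquad(a\ge8).$$

By Cauchy's estimate, Gauss quadrature with $\lceil a\rceil$ nodes on each interval therefore has total error $O(a^24^{-a})\le\theta$, uniformly in $t>0$. It has positive weights and preserves total mass. The result is a nonnegative combination $u$ of $O(a^3)$ functions $e^{-a^2(rt-1)^2}$ with $r\ge1/2$. It satisfies $u\le2$ everywhere, $|u-1|\le2\theta$ on $[\theta,1]$, and $u(t)\le\theta e^{-t^2}$ for $t\le0$.

Let $b_0,\ldots,b_3$ be barycentric coordinates and consider $\prod_n u(b_n)$. It equals $1+O(\theta)$ on all but a fraction $O(\theta)$ of the tetrahedron, and it is bounded by 16. Outside the tetrahedron it is at most $8\theta\exp\{-(\min_n b_n)^2\}$. After normalization it is thus within $O(\theta)$ of the uniform density.

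Expanding the product gives $O(a^{12})$ positive multiples of functions $\exp\{-a^2\sum_n r_n^2(b_n-r_n^{-1})^2\}$. Each is a normal term. Because $r_n\ge1/2$ and $\sum_n b_n=1$, its mean and covariance are bounded in barycentric coordinates. ∎

## 4. MODEL COMPLEXITY

This section proves Theorem 3(b). Because $\mathrm{opt}\le N$, assume that $m\le NU$.

Write $X\lesssim Y$ when $X\le N^CY$ for an absolute $C$ that does not depend on $c_0$. Put $\ell=\log W$, and take $N$ large enough that $\ell\le N$. A quantity is *negligible* if it is $O(e^{-c'\ell^2})$ for some absolute $c'>0$. It remains so when multiplied by a fixed power of $W$.

The elementary bounds on the normal density and its tail give the following fact. If $V$ is univariate normal and $P(|V|\le D)\ge p$, then

$$\mathrm{sd}(V)\le D/p,\qquad |EV|\le D+(D/p)\sqrt{2\log(1/p)}. \tag{3}$$

### 4.1 Localization to a Site

The terms of $g$ that put less than half of their mass on the union of the beams have total weight at most 2. Delete them, so that now $\|F-g\|_1\le3$. Assign each remaining term to a beam $(i,r)$ that receives a fraction at least $1/(2W)$ of its mass.

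Let $(X,Y)$ have the distribution of such a term, and put $V=X-(rG,0)-Yv_i$. By (3), each coordinate of $V$ has standard deviation at most $2W^2$. Moreover, the term has negligible mass outside the *widened beam*, on which both coordinates of $V$ are at most $W^3$ in absolute value.

Call the term *global* if $\mathrm{sd}(Y)\ge W^{13}$. Otherwise, call it *local* to a site on its beam if $EY$ is at distance less than $G/2$ from the $y$ coordinate of that site. A term is local to at most one site, and its beam passes through at most $R$ sites. By Markov's inequality there is a site for which

$$m_1\le\frac{3m}{NR},\qquad m_2\le\frac{3m}{NR^2}\lesssim\frac{W^2}{R}, \tag{4}$$

where $m_1$ counts the terms assigned to its beams and $m_2$ counts its local terms.

Center the coordinates at this site. Let $g_i$ be the sum of the terms assigned to its beam of variable $i$ that are global or local to the site. The other terms assigned to that beam have negligible mass in $|y|\le2W^4$.

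### 4.2 Cross Sections

For $0\le y\le1$, the $N$ widened beams through the site are disjoint from all other widened beams. For $W^4\le y\le W^4+1$, they are also disjoint from one another. Averaging over $y$ therefore yields heights $y_j\in I_j$ and $y_*\in[W^4,W^4+1]$ such that

$$\Big\|\sum_ig_i(\cdot,y_j)-E_j\Big\|_1\lesssim1,\qquad \|g_i(\cdot+y_*v_i,y_*)-h_i\|_1\lesssim1 \tag{5}$$

for all $i$ and $j$. The norms are now planar, $q_\tau$ abbreviates $q_\tau(\cdot,y_j)$ for $\tau\in C_j$, and

$$E_j=\sum_ih_i(\cdot-y_jv_i)+\sum_{\tau\in C_j}q_\tau-1_{Q'}.$$

Let a bar denote convolution in $x$ with the $N(0,K^{-2}I)$ density. Define

$$w_j=\sum_i\bar g_i(\cdot,y_j),\qquad u_i=\bar g_i(\cdot+y_*v_i,y_*).$$

These are nonnegative combinations of bivariate normal densities, with total weight $\lesssim W^2$. All their principal standard deviations are at least $1/K$. By (5), $\|w_j-\bar E_j\|_1\lesssim1$ and $\|u_i-\bar h_i\|_1\lesssim1$. Hence

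$$\Big\|w_j-\sum_iu_i(\cdot-y_jv_i)-\sum_{\tau\in C_j}\bar q_\tau+\bar1_{Q'}\Big\|_1\lesssim1. \tag{6}$$

The global terms nearly cancel in (6). Consider one with weight $\pi$ and $\mathrm{sd}(Y)=\sigma\ge W^{13}$. The regression of $V$ on $Y$ has slope of length at most $3W^2/\sigma$, and the conditional covariance does not depend on $Y$. Follow the smoothed cross section of this term along its beam. Its derivative in $y$ has $L_1$ norm at most

$$\pi(\sigma^{-2}+3KW^2\sigma^{-2})\le4\pi KW^{-24}.$$

The total weight of $g$ is at most $2W^{18}$, and $|y_*-y_j|\le2W^4$. The net contribution of all global terms to (6) thus has norm at most 1.

Call a local term *long* if its smoothed cross section has major standard deviation at least $L$. Every other local term puts half of its cross-sectional mass in a disk of radius $2L$. Because $\bar E_j$ and $\bar h_i$ are bounded by $4N^2$, these other terms have total weight $\lesssim1+m_2L^2\lesssim W^2K^{-5}$ in each of $w_j$ and $u_i$.

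Let $\sigma_j\le w_j$ and $\rho_i\le u_i$ be the sums of the long local terms. Let $\phi_\tau$ be the centered normal density with standard deviation $L$ along $e_\tau$ and $1/K$ across it. Let $\phi_0$ have the same shape with a vertical major axis. Apart from its factor $1_{Q'}$, the function $q_\tau$ is constant along $e_\tau$, so $\|q_\tau*\phi_\tau-\bar q_\tau\|_1=O(WL)$. The same bound holds for $1_{Q'}*\phi_0-\bar1_{Q'}$. It follows that

$$H_j=\sigma_j-\sum_i\rho_i(\cdot-y_jv_i)-\sum_{\tau\in C_j}q_\tau*\phi_\tau+1_{Q'}*\phi_0$$

satisfies

$$\|H_j\|_1\lesssim W^2K^{-5}. \tag{7}$$

### 4.3 Separation of Directions

For each $\tau$, choose a smooth even function $\chi_\tau$ on the unit circle with values in $[0,1]$. Require that $\chi_\tau(e_\tau)=1$, that $\chi_\tau$ vanish at angles exceeding $K^{-2}$ from $\pm e_\tau$, and that its $n$th derivative be $O(K^{2n})$ for $n\le3$. These functions have disjoint supports and vanish in the vertical direction.

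For a bivariate normal density $\phi$, let $e(\phi)$ be a unit vector along its major axis, with a fixed choice in case of ties. For a signed mixture $H=\int\phi\,d\pi(\phi)$, define

$$H^\tau=\int\chi_\tau(e(\phi))\,\phi\,d\pi(\phi).$$

The next lemma says that if long terms nearly cancel, then those in each direction nearly cancel up to a locally constant function.

**Lemma 2.** Let $\pi$ be a signed measure of total variation $\|\pi\|$ on normal densities with major standard deviation at least $L$ and minor standard deviation at least $1/K$. For $\Delta\in R^2$ and $\theta>0$,

$$\mathrm{area}\{x\in Q:|H^\tau(x+\Delta)-H^\tau(x)|>\theta\}\le\frac C\theta\Big(K^4\|H\|_1+\frac{|\Delta|\,\|\pi\|}{K}\Big).$$

*Proof.* The Mikhlin theorem is used in the following form (Grafakos 2014, thm. 6.2.7). Suppose that a Fourier multiplier on $R^2$ is homogeneous of degree 0 and that its derivatives of order at most 2 on the unit circle are bounded by $\Lambda$. Then it has norm at most $C_p\Lambda$ on $L_p$ for $1<p<\infty$, and it is of weak type $(1,1)$ with constant at most $C\Lambda$.

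Let $T$ have multiplier $\chi_\tau(\xi^\perp/|\xi|)$, where $\xi^\perp$ is $\xi$ rotated by a right angle. Its weak type constant is $O(K^4)$. Hence $|TH(x+\Delta)-TH(x)|>\theta/2$ on a set of area $O(K^4\|H\|_1/\theta)$.

For a single density $\phi$ with $e=e(\phi)$, one has

$$(T-\chi_\tau(e))\,\partial_\Delta\phi=T'\partial_e\phi,$$

where $\partial_\Delta=\Delta\cdot\nabla$ and $T'$ has multiplier

$$\{\chi_\tau(\xi^\perp/|\xi|)-\chi_\tau(e)\}\,\frac{\Delta\cdot\xi}{e\cdot\xi}.$$

On the circle the denominator has simple zeros, and the expression in braces vanishes at them. The multiplier is therefore smooth, with $\Lambda=O(K^6|\Delta|)$.

Take $p=44/43$. If $a\ge b$ are the principal standard deviations of $\phi$, then $\|\partial_e\phi\|_p=O(a^{-1}(ab)^{-1/44})=O(1/L)$. Integrating along the segment from $0$ to $\Delta$, and then over $\pi$, gives

$$\|(TH-H^\tau)(\cdot+\Delta)-(TH-H^\tau)\|_p=O(K^6|\Delta|\,\|\pi\|/L).$$

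By Hölder's inequality, passing to the $L_1$ norm on $Q$ costs a factor $(4W^2)^{1/44}=O(K)$. Because $L=K^8$, Markov's inequality completes the proof. ∎

Call a planar function *small* if the part of $Q$ on which its absolute value exceeds $N^{-3}$ has area $\lesssim W^2/K$. Any function with $L_1$ norm $\lesssim W^2/K$ is small. For $\tau\in C_j$,

$$H_j^\tau=\sigma_j^\tau-\sum_i\rho_i^\tau(\cdot-y_jv_i)-q_\tau*\phi_\tau. \tag{8}$$

The following functions are small.

- **(A)** $H_j^\tau(\cdot+\Delta)-H_j^\tau$, for $|\Delta|\le2B$. This follows from (7) and Lemma 2, because the mixing measure of $H_j$ has total variation $\lesssim W^2$.
- **(B)** $u_i-h_i$, $\ w_j-E_j$, and $q_\tau*\phi_\tau-q_\tau$. Each has $L_1$ norm $\lesssim W^2/K$, because $h_i$, $E_j$, and $q_\tau$ are $\lesssim1$ and jump only along segments of total length $\lesssim W^2$.
- **(C)** $\rho_i^\tau(\cdot+te_\tau)-\rho_i^\tau$, for $|t|\le2B$. Indeed, every density $\phi$ occurring in $\rho_i^\tau$ has $\|\partial_{e_\tau}\phi\|_1\le1/L+K^{-2}K\le2/K$.

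### 4.4 The Cost of a Variable

Let $x^*=(s^*,z^*)$ be uniform on the integer points of $[-W/2,W/2]^2$ for which $s^*$ is at least $B/4$ from every multiple of $B$. The number of these points is of order $W^2$.

Call a term of $u_i$, global or local, *compact* if its major standard deviation is less than $\ell$. Call variable $i$ *active* if some compact term of $u_i$ has its mean within $\ell^2$ of $x^*$. By (4),

$$E(\text{number of active variables})=O(\ell^4m_1/W^2)=O(\ell^4m/U). \tag{9}$$

**Lemma 3.** Let $\gamma$ be the $N(x^*,\ell^2I)$ density. If $i$ is not active, then for every $\tau$, up to a negligible error,

$$\int\gamma\,\rho_i^\tau\le14\int\gamma\,|u_i-h_i|.$$

*Proof.* Put $\psi=22-8M$, so that $|\psi|\le14$. On the unit torus the three summands of $M$ are pairwise independent indicators with mean $7/8$. Thus $M$ has mean $21/8$, $M^2$ has mean $462/64$, and $\psi M$ has mean 0. By Poisson summation, $\int\gamma\psi M$ is negligible. Because $h_i=NM$ within distance $\ell^2$ of $x^*$, the integral $\int\gamma\psi h_i$ is negligible too.

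Now consider $\int\gamma\psi\phi$ for each density $\phi$ in $u_i$. If $\phi$ is compact, the integral is negligible because $i$ is not active. Otherwise $\gamma\phi$ is proportional to a normal density with the same principal axes as $\phi$, and with variance at least $\ell^2/2$ along $e=e(\phi)$.

At least two of the vectors $(1,1)$, $(1,-1)$, and $(2,0)$ have inner product with $e$ at least $1/2$ in absolute value. Under the normalized density $\gamma\phi$, the corresponding summands of $M$ have mean $7/8$ up to a negligible error, again by Poisson summation. The remaining summand is at most 1. So, up to a negligible error, $M$ has mean at most $22/8$ and $\int\gamma\psi\phi\ge0$.

If $\chi_\tau(e)\ne0$, then $e$ has slope at most $.11$ in absolute value, and all three inner products exceed $1/2$ in absolute value. In that case $M$ has mean $21/8$ and $\int\gamma\psi\phi=\int\gamma\phi$, with negligible errors.

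Summing over the terms gives $\int\gamma\rho_i^\tau\le\int\gamma\psi u_i$ up to a negligible error. Subtracting $\int\gamma\psi h_i$ proves the lemma. ∎

The sum of $\gamma$ over all integer centers is at most 2, and $\|u_i-h_i\|_1\lesssim W^2/K$. Lemma 3 therefore gives

$$E\Big[1\{i\text{ not active}\}\int\gamma\,\rho_i^\tau\Big]\lesssim1/K. \tag{10}$$

### 4.5 Recovery of an Assignment

It remains to show that the active variables satisfy $\Phi$ with probability at least $1/2$.

Let $s_0$ be a multiple of $B$ nearest to $s^*$, taking the smaller one in case of a tie, and let $d_*=(s_0,z^*)$. For each leaf $o$, let $p_o$ be the first point at or directly above $x^*$ on the center line of a lane of $o$. Let $d_o$ be the point where that center line meets $s=s_0$. Let $\eta$ be uniform on $[-\delta/10,\delta/10]^2$ and independent of $x^*$.

For all $i$ and $j$, the point $d_*+\eta-y_jv_i$ lies in a wall and in no lane. The point $d_o+\eta-y_jv_i$ lies in a wall and in a lane of $o$, but in no lane of another leaf. Consequently, for $o\in\tau\in C_j$,

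$$E_j(d_*+\eta)=|C_j|-1,\qquad q_\tau(d_*+\eta)=1,\qquad q_\tau(d_o+\eta)=0,$$

and $h_i(d_o+\eta-y_jv_i)=0$ for $i\ne i(o)$.

Conditional on $s^*$ modulo $B$, the differences among these points are fixed vectors. Each point perturbed by $\eta$ lies in $Q$ and has conditional density $\lesssim W^{-2}$. Any one small function, evaluated at such a point, thus exceeds $N^{-3}$ in absolute value with probability $\lesssim1/K$. Also, $\gamma$ is bounded below by a constant multiple of $\ell^{-2}$ within distance 2 of $x^*$. So (10) shows that

$$P\{i\text{ not active and }\rho_i^\tau(p_o+\eta-y_jv_i)>N^{-3}\}\lesssim1/K.$$

Apply these bounds to (A), (B), and (C), noting that $d_o-p_o$ is parallel to $e_{\tau(o)}$. Outside an event of probability $\lesssim1/K$, the following hold simultaneously for all $o\in\tau\in C_j$ and all $j$:

$$H_j^\tau(d_*+\eta)\ge H_j^\tau(d_o+\eta)-N^{-3}, \tag{11}$$

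$$(q_\tau*\phi_\tau)(d_*+\eta)\ge1-N^{-3},\qquad(q_\tau*\phi_\tau)(d_o+\eta)\le N^{-3}, \tag{12}$$

$$\rho_i^\tau(d_o+\eta-y_jv_i)\le2N^{-3}\quad\text{if }i\ne i(o)\text{ or }i\text{ is not active}, \tag{13}$$

$$w_j(d_*+\eta)\le|C_j|-1+N^{-3}. \tag{14}$$

In (13), the case $i\ne i(o)$ uses $\rho_i^\tau\le u_i$ and (B). The other case uses (C) and the bound at $p_o$. The exponent hidden in $\lesssim$ does not depend on $c_0$, so $c_0$ can now be fixed to make the exceptional probability less than $1/2$.

Suppose that (11)–(14) hold and that the active variables fail clause $C_j$. Every $\tau\in C_j$ then has a leaf $o$ whose variable is not active. By (8), (12), and (13),

$$H_j^\tau(d_o+\eta)\ge-(2N+1)N^{-3}.$$

By (8), (11), and (12), and because $\rho_i^\tau\ge0$,

$$\sigma_j^\tau(d_*+\eta)\ge1-(2N+3)N^{-3}.$$

The $\chi_\tau$ have disjoint supports and $|C_j|\le N$, so

$$w_j(d_*+\eta)\ge\sum_{\tau\in C_j}\sigma_j^\tau(d_*+\eta)\ge|C_j|-(2N+3)N^{-2}.$$

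This contradicts (14).

At least $\mathrm{opt}$ variables are therefore active with probability at least $1/2$. By (9), $\mathrm{opt}=O(\ell^4m/U)$. Because $\ell=O(\log N)$, Theorem 3(b) is proved. ∎

## 5. APPLICATION TO DENSITY ESTIMATION

Let $f=F/\|F\|_1$ and $\varepsilon=W^{-18}/60$. Fix $\beta'\in(\beta,1)$ and an instance $(\Phi,r_0)$ of (1).

### 5.1 Estimation From Observations

*Proof of Theorem 1.* It suffices to treat $d=3$. For larger $d$, append independent standard normal coordinates to the observations and take the marginal of the output.

First the density is replicated, so that accuracy $k^{-\nu}$ will suffice. Let $P$ be an integer of size $N^{O(1)}$ with $P^{-\nu}\le\varepsilon$. The support of $f$ lies within $W^{16}$ of the origin. Let $f_P$ be the equal mixture of $P$ translates $f^{(1)},\ldots,f^{(P)}$, spaced $P^2W^{17}$ apart along the first axis. Then every $m$-term normal mixture within $4\varepsilon$ of $f_P$ has

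$$m\ge PU\,\mathrm{opt}/\{3C(\log N)^4\}. \tag{15}$$

To see this, delete the terms that put less than half of their mass on the support of $f_P$. Their total weight is at most $8\varepsilon$. Assign every other term to a translate whose support receives a fraction at least $1/(2P)$ of its mass. By (3), the term puts a fraction at most $4\varepsilon$ of its mass outside the slab of width $P^2W^{17}$ centered on that translate. If $g^{(p)}$ is the sum of the terms assigned to translate $p$, then

$$\sum_p\|f^{(p)}/P-g^{(p)}\|_1\le20\varepsilon.$$

By Markov's inequality, some $g^{(p)}$ has at most $3m/P$ terms and satisfies $\|f^{(p)}-Pg^{(p)}\|_1\le60\varepsilon\le1/\|F\|_1$. Theorem 3(b) gives (15).

The function $F$ jumps only on surfaces of total area $W^{O(1)}$. Hence there is a bandwidth $\vartheta=W^{-O(1)}$, with an absolute exponent, such that $f^\circ=f_P*N(0,\vartheta^2I)$ is within $\varepsilon$ of $f_P$. Observations from $f_P$ can be generated by rejection sampling from a bounding box, and those from $f^\circ$ by adding normal noise. Polynomially many observations and digits can be produced in polynomial time, with exponentially small error in distribution.

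Set $k=C'PUr_0\lceil\log N\rceil^{24}$, with $C'$ a large integer. Then $k=N^{O(1)}$ and $k^{-\nu}\le\varepsilon$. Run the estimator for its allotted time on observations from $f^\circ$. If it returns a normal mixture $\hat\alpha$ with at most $k\exp\{(\log k)^\beta\}$ terms, estimate

$$\|f_P-\hat\alpha\|_1=2E_{f_P}(1-\hat\alpha/f_P)_+$$

by Monte Carlo. Polynomial time gives accuracy $\varepsilon/2$ with probability $1-o(1)$. Accept if this estimate is at most $3\varepsilon$, and reject in all other cases.

Suppose that $\mathrm{opt}\le r_0$. Apply Theorem 3(a) and Lemma 1 with $\theta=N^{-\log N}$, and convolve the resulting mixture with $N(0,\vartheta^2I)$. This gives a mixture $\alpha_0$ with at most $k$ terms and $\|\alpha_0-f^\circ\|_1=O(\theta)$. Its means, its covariance eigenvalues, and the reciprocals of those eigenvalues are bounded by an absolute power of $PW\le k$. Thus $\alpha_0\in S_k$. Samples of polynomial size from $\alpha_0$ and $f^\circ$ differ by $o(1)$ in total variation. With probability at least $2/3-o(1)$, therefore, the output has the permitted number of terms and is within $2\varepsilon+O(\theta)$ of $f_P$, and the procedure accepts.

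Suppose instead that $\mathrm{opt}>r_0\exp\{(\log N)^{\beta'}\}$. For large $N$, the right side of (15) exceeds $k\exp\{(\log k)^\beta\}$. No mixture of the permitted size is within $4\varepsilon$ of $f_P$, so the procedure accepts with probability $o(1)$.

The NP-hard problem (1) is thus solved in randomized polynomial time. Hence NP $\subseteq$ BPP, which is equivalent to NP = RP. ∎

### 5.2 Reduction of a Kernel Estimate

*Proof of Theorem 2.* Partition $R^3$ into cubes of side $\varepsilon\vartheta/2$. At the center of each cube of positive $f$ probability, place a normal term with covariance $\vartheta^2I$ and with that probability as its weight. The weights are rational and computable in polynomial time, because $F$ is constant on the cells of an arrangement of polynomially many rational planes. The resulting mixture $\alpha$ has $n$ terms, where $1/\varepsilon\le n=N^{O(1)}$, and $\|\alpha-f\|_1\le2\varepsilon$.

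Take $k=C'Ur_0\lceil\log N\rceil^{24}$. In the first case of (1), Theorem 3(a) and Lemma 1 give $m_{3\varepsilon}(\alpha)\le k$. In the second case, any mixture within $3\varepsilon$ of $\alpha$ is within $5\varepsilon$ of $f$, so Theorem 3(b) gives $m_{3\varepsilon}(\alpha)>k\exp\{(\log n)^\beta\}$. ∎

## 6. CONCLUSIONS

Separate covariance matrices allow a normal mixture to describe a density with very few terms. In three dimensions they also make nearly minimal descriptions hard to find. Unless NP = RP, no polynomial-time combination of creating, splitting, merging, pruning, and updating terms can be nearly minimal for all normal mixtures, whether it is recursive or stores all of the data. This does not conflict with the consistency of such procedures, or with their success on particular examples.

The reduction loses only logarithmic factors, so stronger hardness results for (1) carry over. If a gap $N^{a}$ in (1) is intractable for randomized algorithms for some $a>0$, then the same proof excludes $k^{1+a'}$ terms for some $a'>0$ depending on $a$ and $\nu$.

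The results are worst-case statements. They use highly elongated terms and an accuracy that improves as a power of $k$, although that power may be arbitrarily small. They do not address fixed accuracy or true mixtures with well-conditioned covariances. The construction needs two coordinates for the lanes and a third to separate the variables, and it leaves the bivariate problem open.
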